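# Early Frames: Learning Random Deep PPLNs on Gaussian Inputs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric Piecewise Linear Networks (PPLNs) feed a timestamp to every layer, and each node switches between line segments at input-dependent endpoints. We prove that random deep PPLNs can be learned efficiently. We consider fully connected networks without smoothing or normalization, with width $d$, depth up to $d^{1/3}$, and any fixed number of segments. The weights are Gaussian, scaled so that endpoint logits have variance a large constant times $\log d$ and slopes have variance of order $d^{-1/3}$. From noisy scalar outputs at Gaussian inputs and uniform timestamps, a polynomial-time algorithm recovers the weights up to symmetries and predicts the output to any inverse polynomial error. The exponent does not depend on the depth. The algorithm is spectral and uses only label correlations at the earliest timestamps. The theorem also holds when the endpoints read the input through skip connections. For that wiring, at depth $d^{1/3}$, any correlational learner confined to timestamps in $[1/d,1-1/d]$ needs $\exp(d^{1/4})$ queries or tolerance $\exp(-d^{1/4})$.

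## 1 Introduction

An event camera reports brightness changes as they occur, so a model of its data should be able to answer at any timestamp. Song et al. (2024) designed PPLNs for this purpose. Each node predicts the slopes, intercepts and endpoints of a discontinuous piecewise linear function of time, and evaluates it at the requested timestamp. The authors attribute part of their empirical gains to the presence of the timestamp in every layer.

Their convergence theorem concerns one curve whose coefficients are free parameters, and it starts near the answer. The object they train is a deep stack in which every endpoint depends on the discontinuous output of earlier layers. Can such a network be learned from examples at all? Does the timestamp help?

There is reason to expect a negative answer. Discontinuous layers drive nearby inputs apart. For random networks with sign activations, this makes the cost of statistical query learning exponential in the depth (Das et al., 2019). Random PPLNs drive inputs apart in the same way.

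This paper shows that the timestamp removes the obstacle. At time zero, every node is in its first segment and the network is linear. Shortly afterwards, nodes leave their first segments rarely and nearly independently, and a deep node is as visible as a shallow one. We locate all nodes in this regime. We then reweight the samples so that one or two chosen nodes switch. These switches determine the weights, and the weights determine the later frames.

Our contributions, all for the random model of Section 3.1, are as follows:

- We learn PPLNs of depth up to $d^{1/3}$ in polynomial time, keeping the hyperbolic tangent slopes and softmax endpoints of the original node. No initial guess, chosen inputs or hidden labels are needed.
- We prove an exponential separation for correlational learners when the endpoints read the input through skip connections. The task is polynomial on $[0,1]$ and exponentially hard on $[1/d,1-1/d]$.
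- We show that, with the original wiring and depth at least $\log^2 d$, a fixed frame is almost orthogonal to all polynomials of degree $d^{1/4}$.

## 2 Related work

**Learning deep networks.** Depth-three ReLU networks are hard to learn on Gaussian inputs under a cryptographic assumption, even after their weights are slightly perturbed (Daniely et al., 2023a). Chen et al. (2021) learn deep ReLU networks in time exponential in their size. Arora et al. (2014) learn sparse random generative networks whose whole output layer is observed. Daniely (2026) learns deep hierarchies in which the intermediate labels are observed. Tang et al. (2026) recover input-convex polynomial networks of depth $L$ from $d^{O(L^2)}$ chosen queries. Our networks are dense, and we observe one noisy scalar per random input.

**Random networks.** Daniely et al. (2023b) learn random networks of constant depth with Lipschitz activations to error $\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$, for any input distribution on the sphere. They approximate the network by a low-degree polynomial, which Theorem 4.2 rules out here. Das et al. (2019) and Agarwal et al. (2021) prove statistical query lower bounds that grow exponentially with depth. Our proof of Theorem 4.2 follows their idea of tracking the angle between two inputs.

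**Moments and queries.** Hermite tensors are a standard tool for one hidden layer (Janzamin et al., 2015; Awasthi et al., 2021). We isolate tensor components by Gaussian contractions, as in Ma et al. (2016). Ioannidis and Montanari (2017) estimate gradients under shifted Gaussians. Reading weights from adjacent linear regions is the basis of network extraction by queries (Carlini et al., 2020; Rolnick and Kording, 2020). In a PPLN, the regions we need can be reached from random samples at every depth.

**Curricula and gating.** Access to several biased input distributions makes juntas and parities easier to learn (Arpe and Mossel, 2008; Cornacchia and Mossel, 2023). The timestamp plays a similar role, by biasing all hidden gates at once. Gates that read the input directly come from gated linear networks (Veness et al., 2021).

## 3 Method

### 3.1 Overview

Fix a number of segments $n\ge2$. The network has $L$ layers of $d$ nodes, and $N=dL$. Node $j$ owns row vectors $m_{js},b_{js},w_{js}\in\mathbb R^d$ for $s=1,\dots,n$. Let $h^0=x$. A node in layer $\ell$ forms the logits $z_s=w_{js}\cdot h^{\ell-1}$ and cuts $[0,1]$ into consecutive intervals of lengths $\mathrm{softmax}(\kappa z)$. If $t$ lies in interval $s$, it outputs

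$$h^\ell_j=t\tanh(m_{js}\cdot h^{\ell-1})+b_{js}\cdot h^{\ell-1}.$$

This is the node of Song et al. (2024, Section 3.2). The network output is $f(x,t)=\mathbf c\cdot h^L$. As an optional variant, any layer may be *input-gated*, meaning that it uses $z_s=w_{js}\cdot x$.

> **Random Network Assumption.** The depth satisfies $L\le d^{1/3}$, and $\kappa^2=A\log d$ for a constant $A$. All weight entries are independent centered Gaussians. Those of $b,w,\mathbf c$ have variance $1/d$. Those of $m$ have variance $\eta^2/d$, where $\eta=d^{-1/6}$. Samples $(x,t,y)$ are i.i.d., with $x\sim\mathcal N(0,I_d)$ and $t$ independent and uniform on $[0,1]$. Given $(x,t)$, the label $y$ has mean $f(x,t)$ and variance at most one.

A *correlational query* with tolerance $\xi$ submits a function $\psi$ with $\mathbb E\psi(x,t)^2\le1$ and receives $\mathbb E[y\psi(x,t)]$ up to error $\xi$.

**Theorem 3.1. (Informal)** *Under the Random Network Assumption, with $A$ at least an absolute constant, the network can be learned to any inverse polynomial error in polynomial time, with high probability. The learner needs only correlational queries of inverse polynomial tolerance.*

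Appendix A.2 gives the formal statement and proof.

### 3.2 Patterns

A node is in segment $1+\#\{\nu<n:g_\nu(z)\ge\tau\}$, where

$$g_\nu(z)=\frac1\kappa\log\frac{\sum_{s>\nu}e^{\kappa z_s}}{\sum_{s\le\nu}e^{\kappa z_s}},\qquad \tau=\frac1\kappa\log\frac{1-t}{t}. \tag{1}$$

Thus time acts as a threshold shared by all nodes. At inverse polynomial times, $\tau$ is of order $\sqrt{\log d}$.

A *pattern* $S$ assigns a segment $S_j$ to each node, and $|S|$ counts the nodes with $S_j\ne1$. The pattern with $|S|=0$ is $\emptyset$. We write $S+(j,s)$ for $S$ with node $j$ moved to segment $s$, and abbreviate $\emptyset+(j,s)$ to $(j,s)$.

Let $B^S_\ell$ have the rows $b_{j,S_j}$ of layer $\ell$. The *pullback* of a weight row $q$ of layer $\ell$ is $q^S=qB^S_{\ell-1}\cdots B^S_1$. In an input-gated layer we set $w^S_{js}=w_{js}$. For node $j$ in layer $\ell$, define

$$a^S=\mathbf cB^S_L\cdots B^S_1,\qquad c^S_j=(\mathbf cB^S_L\cdots B^S_{\ell+1})_j,$$

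$$u^S_{js}=w^S_{js}-w^S_{j1},\qquad \Delta^S_{js}=b^S_{js}-b^S_{j1}.$$

We omit the superscript $\emptyset$ on $a,c_j,u,\Delta$. Switching a node changes one row of one matrix. Hence, if $i$ is in layer $\ell'$, $S_i=1$, and $q$ is pulled back from a layer $\ell>\ell'$,

$$a^{S+(i,s)}-a^S=c^S_i\Delta^S_{is},\qquad q^{S+(i,s)}-q^S=(qB^S_{\ell-1}\cdots B^S_{\ell'+1})_i\,\Delta^S_{is}. \tag{2}$$

### 3.3 Finding and switching the nodes

At a suitable early time, $f$ is close to a network with one hidden layer that contains all $N$ nodes. A Hermite tensor of constant order reveals the directions $u_{js}$ approximately.

Reweighting the samples simulates a shift of $x$ by any vector of length $O(\sqrt{\log d})$ at polynomial cost. Directions of different nodes are nearly orthogonal, so such a shift can force any pattern with $|S|\le2$. Under these shifts we measure the pullbacks accurately.

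### 3.4 Assembling the layers

When $\ell'=\ell-1$, the coefficient in the second identity of (2) is the single weight $q_i$. When $\ell'=\ell-2$, it is an entry of a product of two matrices. Each layer is therefore read from measurements on neighboring layers. Estimation errors do not pass from one layer to the next.

## 4 Evaluation

Our evaluation is theoretical: we remove the early timestamps and ask what can still be learned. Both results use the weight distribution of Theorem 3.1 and are proved in Appendix A.3.

### 4.1 Removing the ends of the exposure

**Theorem 4.1.** *Suppose that the last $L'$ layers are input-gated. Let $x\sim\mathcal N(0,I_d)$, and let $t$ be independent of $x$ with any fixed law on $[1/d,1-1/d]$. Consider a learner that makes $Q$ correlational queries of tolerance $\xi$. With probability at least*

$$1-O\big((Q+1)\,\xi^{-2}\exp(-L'd^{-1/20})\big),$$

*zero is a valid answer to every query, and the resulting output satisfies $\|\hat f-f\|_2^2\ge\|f\|_2^2-\xi^2$.*

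The expected value of $\|f\|_2^2$ is at least one. For $L'=L=\lfloor d^{1/3}\rfloor$, a learner with $Q,1/\xi\le\exp(d^{1/4})$ does essentially no better than predicting zero. Theorem 3.1 learns the same networks with the same kind of query once the whole interval is available.

### 4.2 A single frame

**Theorem 4.2.** *Suppose that no layer is input-gated and $L\ge\log^2d$. Fix $t\in(0,1)$. The Gaussian $L^2$ projection of $f(\cdot,t)$ onto polynomials of degree at most $d^{1/4}$ has expected squared norm $O(d^{-1/3})$.*

## 5 Conclusion and Future Work

In the random model studied here, the timestamp lets a learner examine a deep discontinuous network one or two nodes at a time. This suffices to learn it in polynomial time at polynomial depth. A natural next question is whether gradient descent with a gradually growing time horizon has a similar guarantee. Another is whether Theorem 4.1 holds without input-gated layers.

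## A Appendix / supplemental material

### A.1 Limitations

The results are asymptotic. The constant $A_0$ below and the exponent of the running time are very large, and the algorithm is not gradient descent. We assume Gaussian inputs and Gaussian weights at the stated scales. We do not treat convolutions, smoothing or integral normalization. Theorem 4.1 covers only correlational learners and requires input-gated layers.

### A.2 Proof of Theorem 3.1

**Theorem 3.1.** *There is an absolute constant $A_0$ with the following property. Fix $n\ge2$, $A\ge A_0$ and $C\ge1$, and make the Random Network Assumption. There is an algorithm that, given the architecture, uses $d^{O(1)}$ samples and real arithmetic operations and outputs a PPLN $\hat f$ of the same architecture. With probability $1-O(1/d)$ over the weights, the samples and its own randomness:*

1. *$\hat f$ computes the same function as a network whose weights are within $d^{-C}$ of the true weights.*
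2. *$\Pr_{x,t}\big[|\hat f(x,t)-f(x,t)|>d^{-C}\big]\le d^{-C}$.*

*Labels are used only to answer correlational queries of inverse polynomial tolerance. The implied constants depend only on $n,A,C$.*

Throughout, $d$ is sufficiently large and $\mu=d^{-1/7}$. We write $\|\cdot\|_p$ for the $L^p$ norm over Gaussian $x$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\mathrm{He}_K$ is the Hermite polynomial or tensor of order $K$. We first establish four auxiliary results.

**Proposition A.1 (regularity).** *With probability $1-O(1/d)$, the following hold for all $|S|\le2$.*

- **(R1)** *The Gram matrix of all the vectors $w^S_{js}$, $m^S_{js}/\eta$, $b^S_{js}$ is within $\mu$ of the identity in each entry.*
- **(R2)** *Each of these vectors is within $\mu$ of its value at $S=\emptyset$.*
- **(R3)** *$d^{-6}\le|c^S_j|\le1$ for all $j$.*
- **(R4)** *All weight rows, and all rows of products of consecutive $B^S_\ell$, have norm at most $2$. The matrix $D_\ell$ with rows $b_{j2}-b_{j1}$ has all entries at least $d^{-6}$ in absolute value, and $\|D_\ell^{-1}\|\le d^3$.*

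*Proof.* Fix $S$ and put $\lambda=\sqrt{\log d/d}$. The matrices $B^S_\ell$ are independent, with i.i.d. $\mathcal N(0,1/d)$ entries. Suppose that $q,q'$ have norm at most $2$ and are independent of such a matrix $B$. By Bernstein's inequality and the Gaussian tail bound, with probability $1-d^{-20}$ we have $qB\cdot q'B=q\cdot q'+O(\lambda)$, and all entries of $qB$ are $O(\lambda)$.

Pull the rows back one layer at a time. Suppose that a vector $q'$ from a later layer reaches the layer of a row $q$. The inner product $q'B^S_\ell\cdot q$ has conditional mean zero, or an entry of $q'$ if $q$ is a row of $B^S_\ell$. It is therefore $O(\lambda)$. Rows $w$ of input-gated layers are independent of all the other vectors. The accumulated error is $O(L\lambda)=o(\mu)$.

A union bound gives (R1), the upper bound in (R3), and the norm bounds in (R4). Identity (2) gives (R2).

Each of the $O(d^4)$ numbers $c^S_j$ and entries of $D_\ell$ is conditionally Gaussian with variance $\Theta(1/d)$. Each is smaller than $d^{-6}$ with probability $O(d^{-5.5})$. Finally, a standard Gaussian $d\times d$ matrix satisfies $\Pr[\|G^{-1}\|\ge R]\le2.35\sqrt d/R$ (Sankar et al., 2006). This bounds $D_\ell^{-1}$. ∎

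**Proposition A.2 (moments and stability).** *Fix $t\in(0,1)$, and take probabilities over the weights and $x$.*

1. *For each fixed $p\ge2$, $\mathbb E|f(x,t)|^p=O_p(1)$.*
2. *Let $0<\gamma\le1$ and $\delta=(\gamma/d)^9$. With probability $1-O(\gamma^2)$, every perturbation of the weight vector, of $t$, and of $\tau$, each of Euclidean size at most $\delta$, changes the output by at most $\gamma$.*

*The implied constants do not depend on $t$.*

*Proof.* Condition on $x$, the earlier layers, and the rows $w$ of layer $\ell$. This fixes $h=h^{\ell-1}$ and the selected segments. The selected rows form independent Gaussian matrices $B$ and $M$, and $h^\ell=Bh+t\tanh(Mh)$.

The coordinates of $Mh$ have independent symmetric signs, and $t\tanh$ shrinks their magnitudes. Convexity therefore gives

$$\mathbb E|h^\ell|^p\le\mathbb E|Bh+Mh|^p\le(1+\eta^2)^{p/2}(1+O_p(1/d))\,|h|^p.$$

Since $\eta^2L\le1$, part 1 follows. A centered Gaussian assigns the most mass to a ball when the ball is centered. Hence $\mathbb E|h^\ell|^{-2}\le\frac d{d-2}|h|^{-2}$, and unconditionally $\mathbb E[d/|h^\ell|^2]=O(1)$.

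With the pattern frozen, layer $\ell$ has Jacobian $J_\ell=B+t\,\mathrm{diag}(\tanh'(Mh))M$. For $v$ determined by $x$ and the earlier layers, $\mathbb E|J_\ell v|^2\le(1+\eta^2)|v|^2$. Put $\Lambda=d/\gamma$. By Markov's inequality, with probability $1-O(\gamma^2)$, all hidden vectors, weight matrices and products of consecutive Jacobians have norm at most $\Lambda$.

The logits of a node are conditionally independent Gaussians of variance $|h|^2/d$ or $|x|^2/d$. Adding a constant to all $z_s$ with $s>\nu$ adds that constant to $g_\nu$. Thus $\Pr[|g_\nu-\tau|\le\Lambda^{-2}]=O(\Lambda^{-2})$. With probability $1-O(\gamma^2)$, all these margins exceed $\Lambda^{-2}$.

On both events, run the perturbed network with the original pattern, and let $e_\ell$ be the error in $h^\ell$. While $|e_{\ell-1}|\le1$, Taylor's theorem gives

$$|e_\ell-J_\ell e_{\ell-1}|\le\Lambda^2|e_{\ell-1}|^2+10\delta\Lambda.$$

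By induction, $|e_\ell|\le11L\delta\Lambda^2\le\delta\Lambda^4$. The output and every margin therefore change by $O(\delta\Lambda^5)=O(\Lambda^{-4})$. The pattern is unchanged, which proves part 2. ∎

**Corollary A.3 (shifted queries).** *Fix a time $d^{-O(1)}\le t\le1/4$ and a radius $R=O(\sqrt{\log d})$. With probability $1-O(1/d)$ over the weights, the following hold for all $|v|\le R$.*

1. *$\|f(\cdot,t)\|_{32}\le d$ and $\|f(\cdot+v,t)\|_4\le d^2$.*
2. *If $\|\psi\|_8\le d^{O(1)}$, then $\mathbb E[f(x+v,t)\psi(x)]$ can be estimated to any prescribed inverse polynomial accuracy by a correlational query. The query can be answered from $d^{O(1)}$ samples.*

*All exponents are fixed in advance.*

*Proof.* Hölder's inequality gives $\|f(\cdot+v,t)\|_4\le\|f(\cdot,t)\|_{4p}\,e^{|v|^2/(8p-8)}$. Take a constant $p\ge8$ for which the last factor is at most $d$. Part 1 follows from Proposition A.2 and Markov's inequality.

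For part 2, put $\psi_v(x)=\psi(x-v)e^{v\cdot x-|v|^2/2}$. The desired quantity is $\mathbb E[f(x,t)\psi_v(x)]$, and $\|\psi_v\|_4\le d^{O(1)}$.

Let $\bar f$ be the average of $f(\cdot,t')$ over $t'\in I=[t,(1+\delta/4)t]$, where $\delta=(\gamma/d)^9$. Proposition A.2 and Cauchy–Schwarz give $\mathbb E\|\bar f-f(\cdot,t)\|_2^2=O(\gamma)$. So this squared distance is at most $d\gamma$ with probability $1-O(1/d)$.

Choose $\gamma$ to be a sufficiently small inverse polynomial, and query a normalized multiple of $\psi_v(x)\mathbf 1[t'\in I]$. Its product with $y$ has polynomial variance, because $\mathbb E_{x,t'}f^4\le d$ with probability $1-O(1/d)$. By Chebyshev's inequality, an average over fresh samples answers the query with any inverse polynomial failure probability. ∎

For orthogonal unit vectors $p_\alpha,e_\alpha$, define

$$E_\alpha^{(r)}=p_\alpha^{\otimes r},\qquad F_\alpha^{(r)}=\frac1{\sqrt r}\sum_{i=1}^r p_\alpha^{\otimes(i-1)}\otimes e_\alpha\otimes p_\alpha^{\otimes(r-i)}.$$

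**Proposition A.4 (decomposition).** *Fix $k\ge4$. Consider at most $d^2$ such pairs, with $|p_\alpha\cdot p_\beta|\le0.6$ for $\alpha\ne\beta$. Suppose that*

$$2k\max_\alpha\sum_{\beta\ne\alpha}|p_\alpha\cdot p_\beta|^{k-3}\le\epsilon,$$

*where $\epsilon$ is below a small absolute constant. Let $\Pi$ project onto the span of the $E^{(2k)}_\alpha$, or onto the span of the $E^{(2k)}_\alpha$ and $F^{(2k)}_\alpha$. Given an orthogonal projector within $\epsilon d^{-4}$ of $\Pi$, we can list the $p_\alpha$, up to sign and error $O(\epsilon)$, in polynomial time with probability $1-d^{-10}$. The constant in $O(\epsilon)$ is absolute.*

*Proof.* Suppose first that $\Pi$ is exact. Let $U_r$ have the columns $E^{(r)}_\alpha$, together with $F^{(r)}_\alpha$ in the second case. Columns with the same index are orthonormal. Columns with different indices have inner product at most $r|p_\alpha\cdot p_\beta|^{r-2}$ in absolute value. Hence $\|U_r^\top U_r-I\|=O(\epsilon)$ for $k-1\le r\le2k$. In the semidefinite order, $\Pi$ lies between $(1\pm O(\epsilon))U_{2k}U_{2k}^\top$.

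Take the partial trace over $k$ tensor factors, which preserves this order. Since

$$F^{(2k)}=\big(F^{(k)}\otimes E^{(k)}+E^{(k)}\otimes F^{(k)}\big)/\sqrt2,$$

it sends $U_{2k}U_{2k}^\top$ to $U_kHU_k^\top$ with $H$ diagonal. In the first case $H=I$. In the second, its entries are $3/2$ for the $E$ columns and $1/2$ for the $F$ columns.

Let $\Pi'$ be the spectral projector of the partial trace of $\Pi$ for eigenvalues above $3/4$. It is supported on the range of $U_k$, and the spectral gap is constant. Therefore

$$\Pi'=\sum_\alpha E_\alpha^{(k)}E_\alpha^{(k)\top}+U_kZU_k^\top,\qquad\|Z\|=O(\epsilon).$$

Draw $d^{300}$ standard Gaussian vectors $g$. With the required probability, all satisfy $|g|^2\le2d$ and $|g\cdot p_\alpha|,|g\cdot e_\alpha|=O(\sqrt{\log d})$. Contracting one tensor factor with $g$ turns $U_k$ into $U_{k-1}$ times a block diagonal matrix of norm $O(\sqrt{\log d})$. Contracting $\Pi'$ on both sides thus gives, in operator norm,

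$$\sum_\alpha(g\cdot p_\alpha)^2E_\alpha^{(k-1)}E_\alpha^{(k-1)\top}+O(\epsilon\log d).$$

Accept a draw if the top two eigenvalues differ by at least $\log d$. The top eigenvector is then within $O(\epsilon)$ of some $\pm E_\alpha^{(k-1)}$. Reshape it as a $d\times d^{k-2}$ matrix. Its top left singular vector is within $O(\epsilon)$ of $\pm p_\alpha$.

Fix $\alpha$, and let $g^\perp$ be the part of $g$ orthogonal to $p_\alpha$. With probability at least $d^{-201}$, we have $g\cdot p_\alpha\ge20\sqrt{\log d}$ and $|g^\perp\cdot p_\beta|\le4\sqrt{\log d}$ for all $\beta$. Then $|g\cdot p_\beta|\le0.8\,g\cdot p_\alpha$ for $\beta\ne\alpha$, so the draw is accepted and returns $\pm p_\alpha$. Thus every direction is found. Their separation lets us discard duplicates.

Finally, the input error has rank at most $4d^2$, so its trace norm is at most $4\epsilon d^{-2}$. The partial trace does not increase this norm, and the contraction multiplies errors by at most $2d$. The resulting error is absorbed in $O(\epsilon\log d)$. ∎

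*Proof of Theorem 3.1.* We use two times $t_0,t_1$, defined through (1) by

$$\tau_0^2=1200\log d,\qquad\tau_1=C_1\kappa.$$

The constant $C_1\ge3000$ is chosen at the end. Both times are inverse polynomial in $d$. Set $A_0=1200\cdot200^2$, so that $\kappa\ge200\tau_0$. Work on the events of Proposition A.1 and of Corollary A.3 at both times. We can then estimate

$$T_K(v)=\mathbb E[f(x+v,t)\,\mathrm{He}_K(x)]=\nabla_v^K\,\mathbb E f(x+v,t).$$

The accuracy is ours to choose, so we absorb sampling errors in the other errors.

Negating a node's rows $m,b$ and its outgoing weights does not change $f$. We may therefore assume that all $c_j>0$.

**Step 0: the network at an early time.** Freeze a pattern with $|S|\le2$. Since $|\tanh|\le1$, (R4) gives $|h^\ell-B^S_\ell\cdots B^S_1x|\le2tLd\le td^2$. The frozen output is consequently

$$a^S\cdot x+t\sum_jc^S_j\tanh(m^S_{j,S_j}\cdot x)+O(t^2d^4). \tag{3}$$

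If the frozen logits select $S$ at every node, then $S$ is the true pattern, by induction on the layers.

For node $j$, put $Y_s=u^S_{js}\cdot x$, so that $Y_1=0$. By (1), the frozen logits satisfy

$$\Big|g_\nu-\big(\max_{s>\nu}Y_s-\max_{s\le\nu}Y_s\big)\Big|\le1. \tag{4}$$

Suppose that each maximum exceeds the other terms of its group by $0.01\tau$. The error in (4) is then $O(td^2+e^{-0.01\kappa\tau})$, which is at most $\omega:=t^{1/200}$.

**Step 1: finding the nodes.** Take $t=t_0$, so that $\omega\le e^{-\tau^2}$. Define

$$f_1(x)=a\cdot x+\sum_j\sum_{s\ge2}c_j(\Delta_{j2}\cdot x)\,\mathbf 1[u_{js}\cdot x\ge\tau].$$

Call $x$ *exceptional* if some $u_{js}\cdot x$ is within $\omega$ of $\tau$. Also call it exceptional if some $u_{js}\cdot x\ge0.99\tau$ and one of the following is at least $0.98\tau$:

- $u_{jr}\cdot x$, for some $r\notin\{1,s\}$;
- $(u_{js}-u_{j2})\cdot x$;
- $u_{ir}\cdot x$ or $u^{(j,2)}_{ir}\cdot x$, for some $i\ne j$ and some $r$.

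In each of these cases the two linear forms sum to at least $1.97\tau$. By (R1) and (R2), their sum has variance at most $6+o(1)$. A union bound shows that the exceptional set has probability at most $d^3e^{-0.32\tau^2}$.

Let $x$ be unexceptional. If all $u_{js}\cdot x<0.99\tau$, then (4) shows that the pattern is $\emptyset$. Otherwise exactly one pair $(j,s)$ reaches $0.99\tau$. All other nodes select segment one, under both $\emptyset$ and $(j,2)$. At node $j$, we have $g_\nu<\tau$ for $\nu\ge2$, while $g_1$ is within $\omega$ of $u_{js}\cdot x$. So the pattern is $(j,2)$ if $u_{js}\cdot x\ge\tau$, and $\emptyset$ otherwise.

In all these cases, (2) and (3) give $f=f_1+O(tN)$. Both functions have $L^{32}$ norm $O(N)$, so Hölder's inequality yields

$$\|f-f_1\|_{16/15}\le d^5e^{-0.28\tau^2}. \tag{5}$$

Gaussian hypercontractivity states that $\|P\|_{16}\le15^{K/2}\|P\|_2$ for polynomials of degree $K$ (O'Donnell, 2014). By duality, the order-$K$ Hermite tensors of $f$ and $f_1$ differ in Frobenius norm by $O_K(1)$ times (5).

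Consider one summand of $f_1$. Write $p=u_{js}/|u_{js}|$, $\theta=\tau/|u_{js}|$, and $c_j\Delta_{j2}=\lambda e+\lambda'p$, with $e\perp p$ a unit vector. By (R1) and (R3), $\lambda\ge d^{-6}$ and $|\lambda'|=O(\mu)\lambda$. The Gaussian average of the summand at shift $v$ is

$$(\lambda\,e\cdot v+\lambda'\,p\cdot v)\,\Phi(p\cdot v-\theta)+\lambda'\varphi(p\cdot v-\theta).$$

Its derivative of order $K=4k$ at zero, flattened to a square matrix, is

$$\beta_1(EF^\top+FE^\top)+\beta_2EE^\top,$$

where $E=E^{(2k)}$, $F=F^{(2k)}$, and

$$\beta_1=\sqrt{2k}\,\lambda\,\mathrm{He}_{K-2}(\theta)\varphi(\theta),\qquad\beta_2=\lambda'\big(K\,\mathrm{He}_{K-2}(\theta)+\mathrm{He}_K(\theta)\big)\varphi(\theta).$$

We have $|\beta_2|=O(\mu\theta^2)\beta_1\le\beta_1$. Both singular values of this block are thus at least $\beta_1/2=\Omega(d^{-6}e^{-0.26\tau^2})$.

The directions $p$ have inner product $1/2+o(1)$ within a node and $O(\mu)$ across nodes. So for any small constant $\epsilon>0$, Proposition A.4 applies with a large constant $k$. The columns $E,F$ are then well conditioned. The flattened tensor of $f_1$ has their span as its range, and its least nonzero singular value is $\Omega(d^{-6}e^{-0.26\tau^2})$.

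By (5), the top $2(n-1)N$ singular vectors of $T_K(0)$ give the projector onto this span with error $O(d^{11}e^{-0.02\tau^2})=O(d^{-13})$. Apply Proposition A.4 and multiply its outputs by $\sqrt2$. We obtain an unlabeled list of vectors $\tilde u$, each within $O(\epsilon)$ of one $\pm u_{js}$.

**Step 2: forcing patterns.** From now on $t=t_1$. We call an error *negligible* if it is at most $d^{O(1)}t^{\Omega(1)}$, with exponents independent of $C_1$.

Every shift $v$ below combines at most $2n$ listed vectors with coefficients $O_n(\tau)$. Define the *nominal value* of $u^S_{js}\cdot v$ by treating the listed vectors as exact and using the ideal inner products. These are $2$ for $u_{js}$ with itself, $1$ within a node, and $0$ across nodes. Choose $\epsilon$ in Step 1 small enough in terms of $n$. By (R1) and (R2), each $u^S_{js}\cdot v$ with $|S|\le2$ is then within $0.01\tau$ of its nominal value.

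For the one or two patterns involved in a measurement, all $|u^S_{js}\cdot x|\le0.09\tau$, except with probability $d^2e^{-\tau^2/600}\le t^4$. At $x+v$, all $Y_s$ are then within $0.1\tau$ of their nominal values.

Suppose that the nominal differences of maxima in (4) select $S$, and that each is at least $\tau/2$ away from $\tau$. Then (3) holds at $x+v$ outside a set of probability $t^4$. By Corollary A.3 and Hölder's inequality, this set contributes at most $d^{O(1)}t^2$ to $T_K(v)$. In particular, $T_1(v)=a^S$ up to negligible error. We say that $v$ *forces* $S$.

We now label the list.

- **Signs.** Try $v=\frac32\tau\tilde u$. If $\tilde u$ is near $u_{js}$, the nominal values at node $j$ are $3\tau$ for $s$ and $\frac32\tau$ for the other segments above one. This forces $(j,s)$. If $\tilde u$ is near $-u_{js}$, it forces $\emptyset$. The two cases are distinguishable because $|a^{(j,s)}-a|\ge d^{-6}$.
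- **Nodes.** After correcting signs, group the vectors whose inner products are near $1$. For $\zeta=(\zeta_2,\dots,\zeta_n)$, let $v_j(\zeta)$ be the combination of node $j$'s vectors with nominal values $\zeta$.
- **Order.** Give two of these vectors nominal value $3\tau$ and the rest zero. This forces the earlier of their two segments. The vectors $a^{(j,s)}$ are $d^{-6}$-separated and can be measured as in the first item. Comparing with them orders the segments.

Any pattern with $|S|\le2$ is now forced by a shift $v_S$. It adds one vector $v_j(\zeta)$ per switched node, with $\zeta_{S_j}=3\tau$ and all other entries zero. We obtain all these $a^S$ with negligible error.

**Step 3: measuring the endpoint weights.** Let $|S|\le1$, $S_j=1$ and $s\ge2$. Put $u=u^S_{js}$ and $V=a^{S+(j,s)}-a^S$. We know $V$ with negligible error, and $|V|\ge d^{-6}$.

Use $v=v_S+v_j(\zeta)$, where $\zeta_s\in[0.9\tau,1.1\tau]$ and the other entries equal $-\tau$. Write $x'=x+v$. By the sharper form of (4), with probability $1-t^4$ we have $g_\nu=u\cdot x'\pm\omega$ for $\nu<s$ and $g_\nu<0$ for $\nu\ge s$. All other nodes follow $S$. Hence, outside a set of probability $O(\omega)$,

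$$f(x',t)-a^S\cdot x'=(V\cdot x')\,\mathbf 1[u\cdot x'\ge\tau]+O(tN).$$

Subtract the estimated linear term from $f$, and multiply by $\mathbf 1[|\tilde V\cdot x'|\ge\omega^{1/4}]/(\tilde V\cdot x')$, where $\tilde V$ is our estimate of $V$. Correlate the product with $1$ and with $x$. There are three errors:

- The omitted slab has probability $d^{O(1)}\omega^{1/4}$.
- The exceptional set contributes $d^{O(1)}\omega^{1/2}/\omega^{1/4}$.
- The slopes and the errors in $a^S$ and $V$ contribute $d^{O(1)}t/\omega^{1/4}$.

All three are negligible. With $p=u/|u|$ and $o=p\cdot v-\tau/|u|$, we therefore obtain

$$\Pr[u\cdot x'\ge\tau]=\Phi(o),\qquad\mathbb E\big[x\,\mathbf 1[u\cdot x'\ge\tau]\big]=\varphi(o)\,p.$$

Scan $\zeta_s$ in steps of $0.1$. The number $o$ changes sign and moves by at most $0.15$ per step. So some estimate of $\Phi(o)$ lies in $[0.4,0.6]$. At that shift we recover $o$, then $p$, then $|u|=\tau/(p\cdot v-o)$. This gives $u^S_{js}$ with negligible error.

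**Step 4: measuring the slope weights.** Let $|S|\le2$, and write $m^S_{j,S_j}=\sigma_jp_j$ with $|p_j|=1$. By (R1), $\sigma_j=(1+o(1))\eta$. For odd $K\ge3$, Step 2 and (3) give, up to negligible error,

$$\frac{T_K(v_S)}t=\sum_j\beta_{j,K}\,p_j^{\otimes K},\qquad\beta_{j,K}=c^S_j\sigma_j^K\,\mathbb E\tanh^{(K)}\big(\sigma_j(Z+p_j\cdot v_S)\big),$$

where $Z\sim\mathcal N(0,1)$. Since $\eta(1+|v_S|)\to0$, the expectation tends to $\tanh^{(K)}(0)\ne0$. Thus $|\beta_{j,K}|$ lies between $\Omega(d^{-6}\eta^K)$ and $O(\eta^K)$.

Choose a new large constant $k$, and put $K=4k+1$ and $\epsilon_1=2kN(3\mu)^{k-3}$. Flatten the tensor to a $d^{2k}\times d^{2k+1}$ matrix. Its top $N$ left singular vectors give the span of the $p_j^{\otimes2k}$ with negligible error. Take $C_1$ so large that all negligible errors are below $\epsilon_1d^{-4}\eta^{K+2}$. Proposition A.4 returns each $\pm p_j$ with error $O(\epsilon_1)$.

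Contract the tensors of orders $K$ and $K+2$ with the estimated direction in every factor. The other summands contribute a relative error $O(d^6N(3\mu)^K)$. We obtain $\beta_{j,K}$ and $\beta_{j,K+2}$, up to the sign of the direction, with relative error $O(d^6\epsilon_1)$.

Their ratio does not involve $c^S_j$, and $p_j\cdot v_S$ has been estimated. As a function of $\sigma_j\in[\eta/2,2\eta]$, the logarithm of the absolute ratio has derivative $2+o(1)$ with respect to $\log\sigma_j$. We can therefore solve for $\sigma_j$, and then for $c^S_j$. This gives the list of pairs $\pm(c^S_j,m^S_{j,S_j})$ with error $O(d^7\epsilon_1)$.

It remains to label the pairs. By (R1) and (R2), the list for $(j,s)$ has exactly one direction far from all directions in the list for $\emptyset$. It belongs to $m_{js}$. Exactly one direction has disappeared, and it belongs to $m_{j1}$. Proximity to these directions labels every other list.

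If $S$ switches only $j$ and nodes in earlier layers, then $c^S_j=c_j>0$, which fixes the sign. These are the only patterns needed for node $j$ below.

**Step 5: assembling the network.** We now know every $c_j$, and hence $\Delta_{js}=(a^{(j,s)}-a)/c_j$. By (2), the second difference

$$a^{(i,2)+(j,2)}-a^{(i,2)}-a^{(j,2)}+a$$

is a multiple of $\Delta_{i2}$ if $i$ lies in an earlier layer than $j$. It is zero if they share a layer. For adjacent layers, the multiplier is at least $d^{-12}$ in absolute value, by (R3) and (R4).

Expand the second difference in the nearly orthogonal pair $\Delta_{i2},\Delta_{j2}$. Draw an edge $i\to j$ if the first coefficient exceeds $d^{-13}$ in absolute value. Every edge points to a later layer, and all edges between adjacent layers are present. The layer of $j$ is therefore the number of nodes on the longest path ending at $j$.

Let $q$ be one of $w_{js}-w_{j1}$, $m_{js}$ or $b_{js}-b_{j1}$. We know $q^\emptyset$, and we know $q^{(i,2)}$ for every $i$ in an earlier layer. For the third kind of row, the latter equals $(a^{(i,2)+(j,s)}-a^{(i,2)})/c_j$.

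In the first layer, and for input-gated endpoint rows, $q=q^\emptyset$. Otherwise (2) gives, for each $i$ in the preceding layer,

$$q^{(i,2)}-q^\emptyset=q_i\,\Delta_{i2}.$$

This determines $q$. The softmax depends only on the differences $w_{js}-w_{j1}$, so we may set $w_{j1}=0$.

Only $B_\ell=B^\emptyset_\ell$ and $\mathbf c$ remain. For $1<\ell<L$, apply (2) to the rows of $D_{\ell+1}$ and the nodes of layer $\ell-1$. This gives every entry of $D_{\ell+1}B_\ell$. The rows of $D_2B_1$ are the known vectors $\Delta_{j2}$ of layer two. Multiplying by $D_{\ell+1}^{-1}$ recovers $B_\ell$ for every $\ell<L$.

The readout $\mathbf c$ consists of the $c_j$ of the last layer. Given the differences $b_{js}-b_{j1}$, the function depends on $B_L$ only through $\mathbf cB_L$. This vector consists of the $c_i$ of layer $L-1$, or equals $a$ if $L=1$. Choose any last matrix that reproduces its estimate. The function is the same as if we had made a small rank-one correction to the true $B_L$.

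By (R3) and (R4), these operations multiply errors by a power of $d$ that is independent of $k$ and $C_1$. Put $\gamma=d^{-C}$ and $\delta=(\gamma/d)^9$. Choose $k$ in Step 4, and then $C_1$, so that the total weight error is at most $\delta$. This proves claim 1.

By Proposition A.2, the set of $(x,t)$ at which some $\delta$-perturbation changes the output by more than $\gamma$ has expected measure $O(\gamma^2)$. By Markov's inequality, its measure is at most $\gamma$ with probability $1-O(\gamma)$. This proves claim 2.

All tensor orders are constant, all shifts have length $O(\sqrt{\log d})$, and there are polynomially many measurements. The algorithm therefore runs in polynomial time. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Draw two independent inputs $(x,t)$ and $(x',t')$. Except with probability $e^{-\Omega(d)}$, the Gram matrix of $x/\sqrt d$ and $x'/\sqrt d$ has eigenvalues in $[1/2,2]$. Fix such a pair. Both thresholds have absolute value at most $\tau_*=\sqrt{\log d/A}$.

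Consider an input-gated node. Suppose that $z_1(x)$ and $z_n(x')$ lie in $[\tau_*+2,\tau_*+3]$ and that its other $2n-2$ logits lie in $[0,1]$. By (1), it selects segment $1$ at the first input and segment $n$ at the second. This event has probability $\Omega(e^{-2(\tau_*+3)^2})\ge d^{-1/20}$. So the probability $P$ that the two segments agree is at most $1-d^{-1/20}$.

Condition on $\mathbf c$ and the first $L-L'$ layers. For each remaining node, let $R_j$ and $R'_j$ be the rows $(m,b)$ selected at the two inputs. The pairs $(R_j,R'_j)$ are independent over $j$. Each consists of two equal Gaussian draws with probability $P$, and two independent draws otherwise.

The outputs are functions $G(R)$ and $G'(R')$. Their Efron–Stein decompositions over the nodes (O'Donnell, 2014, Chapter 8) give

$$\mathbb E[G(R)G'(R')]=\sum_I P^{|I|}\,\mathbb E[G_I(R)G'_I(R)],$$

where $I$ ranges over sets of nodes. Negating all selected rows in one of these layers negates the output, because the later layers are odd maps once their segments are fixed. Hence $G_I=0$ unless $I$ meets all $L'$ layers. By Cauchy–Schwarz and the moment recursion in Proposition A.2,

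$$\big|\mathbb E_{\text{weights}}[f(x,t)f(x',t')]\big|=O(P^{L'}).$$

The excluded pairs contribute $e^{-\Omega(d)}$ to the $L^2$ norm of this covariance kernel. That norm is therefore $\Gamma=O(\exp(-L'd^{-1/20}))$. For every fixed $\psi$ with $\|\psi\|_2\le1$, it follows that $\mathbb E\langle f,\psi\rangle^2\le\Gamma$.

Fix the learner's randomness and answer zero to every query. This determines its $Q$ queries and its output $\hat f$ independently of the weights. Apply Markov's inequality to the queries and, if $\hat f\ne0$, to $\hat f/\|\hat f\|_2$. With probability at least $1-(Q+1)\Gamma/\xi^2$, all these functions have correlation at most $\xi$ with $f$ in absolute value. The answers are then valid, and

$$\|f-\hat f\|_2^2\ge\|f\|_2^2-2\xi\|\hat f\|_2+\|\hat f\|_2^2\ge\|f\|_2^2-\xi^2.\qquad∎$$

*Proof of Theorem 4.2.* Let $x,x'$ be standard Gaussian vectors with correlation $\rho=1-d^{-1/4}$. Let $\rho_\ell$ be the cosine between their hidden vectors at layer $\ell$. Let $P_\ell$ be the probability, given the inputs and earlier layers, that a node of layer $\ell$ selects the same segment for both.

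Under this conditioning, the pairs of node outputs are i.i.d. and sub-Gaussian. If the layer inputs are $h,h'$, the product of the outputs has mean $P_\ell\big(h\cdot h'+O(\eta^2)|h||h'|\big)/d$. Bernstein's inequality shows that, with probability $1-d^{-10}$, all hidden vectors have squared norm in $[d/2,4d]$ and

$$\rho_0=\rho+O(d^{-1/3}),\qquad\rho_\ell=P_\ell\,\rho_{\ell-1}+O(d^{-1/3}).$$

Let $\chi,\chi'$ indicate that node $j$ selects its first segment at the two inputs. By (1), $\chi$ indicates that $z_1$ exceeds a threshold that depends only on the other logits. This threshold is bounded with constant probability. Hence

$$\mathbb E[\chi\sqrt d\,w_{j1}]=\lambda\,h/|h|$$

for some $\lambda=\Omega(1)$. The corresponding vector for $\chi'$ is parallel to $h'$. Project their difference orthogonally to $h'$ and apply Cauchy–Schwarz:

$$1-P_\ell\ge\Pr[\chi\ne\chi']\ge\lambda^2(1-\rho_{\ell-1}^2).$$

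Since $d^{-1/4}\gg d^{-1/3}$, the quantity $1-|\rho_\ell|$ grows geometrically until $|\rho_\ell|\le1/2$. After that, $|\rho_\ell|$ shrinks geometrically to $O(d^{-1/3})$ and stays there. Both phases take $O(\log d)$ layers. Using Proposition A.2 on the exceptional event, we obtain $\mathbb E[f(x,t)f(x',t)]=O(d^{-1/3})$.

Let $f^{=k}$ be the degree-$k$ Hermite component of $f(\cdot,t)$. Mehler's formula identifies the last expectation with $\sum_k\rho^k\,\mathbb E\|f^{=k}\|_2^2$. All terms are nonnegative, and $\rho^k\ge1/4$ for $k\le d^{1/4}$. The theorem follows. ∎
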